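\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\node}{\mathfrak{t}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Generalization Bound for Tree Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

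\begin{abstract}
Sums of decision trees can exploit additive structure that a single tree cannot. The main theorem of Tan et al.\ on Fast Interpretable Greedy-Tree Sums (FIGS) quantifies this: outside a rare event, least squares over an oracle collection of trees has an error rate set by the largest block of interacting features. We give a short, self-contained proof. The query point is added to the sample with its own prediction as its label, and the bound is read off from one coordinate of an orthogonal projection. No feature map, pseudo-inverse or matrix update formula is needed. The argument covers every empirical risk minimizer, keeps the constant $8$, and removes the feature densities from both the hypotheses and the bound.
\end{abstract}

\section{Introduction}

Decision trees are valued for being easy to read, but they use data poorly when the regression function is additive \cite{cautionary}. Tan et al.\ \cite{figs} introduced FIGS to fit a sum of trees instead. Their main theorem concerns a sum of smooth functions of independent feature blocks of sizes $d_1,\ldots,d_K$. For suitable trees, it bounds the squared error of least squares by a constant times $\sum_k n^{-2/(d_k+2)}$, outside an event of comparable probability.

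The difficulty is that \emph{the leaves of different trees overlap}. For a toy example, take two stumps that cut $[0,1]^2$ at $x_1=1/2$ and $x_2=1/2$. Suppose the training points occupy only the two diagonal quadrants. Every leaf then contains data. Yet one can add any multiple of $\ind\{x_1>1/2\}-\ind\{x_2>1/2\}$ to the fit without changing the training error, so predictions off the diagonal are arbitrary. Counting points in leaves is not enough, and Tan et al.\ control the leverage of the query point instead.

We keep this idea and their grid-shaped trees. We replace the linear regression theory that makes up most of their proof by a single identity, which handles noise and approximation error together.

Section~\ref{sec:method} describes the argument, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:theory} summarizes the results. Formal statements are in the supplement, where Sections~\ref{sec:proof} and~\ref{sec:helper} contain the entire proof of the main theorem.

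\section{Completing the sample: Description of the argument}
\label{sec:method}

Let $\tilde f$ be a least squares fit of $f$, from a linear class, to $n$ noisy observations. Add the query point $\bx_0$ to the sample with the label $\tilde f(\bx_0)$. The new point costs $\tilde f$ nothing, so $\tilde f$ is still a least squares fit. Its values at the $n+1$ points therefore come from the labels by an orthogonal projection $\bH$. Row $0$ of this statement is
\[
(1-H_{00})\bigl(\tilde f(\bx_0)-f(\bx_0)\bigr)=(\bH\bff-\bff)_0+\sum_{i=1}^n H_{0i}\epsilon_i,
\]
where $\bff$ lists the values of $f$ and the $\epsilon_i$ are the noise variables. The $n+1$ points are exchangeable, so the two terms on the right are controlled by the usual fixed-design bias and variance. It remains to discard the rare event $\{H_{00}>1/2\}$ and choose the grids.

\section{Related work and its connections to the proof}
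\label{sec:related}

The only earlier proof of the theorem that we know is that of \cite{figs}. It compares $\tilde f$ with the population least squares fit and treats the approximation error as a second source of noise. We compare $\tilde f$ directly with $f$. Table~\ref{tab:compare} shows what this saves.

\begin{table}[h]
\centering\small
\begin{tabular}{p{0.58\textwidth}p{0.32\textwidth}}
\toprule
Step in \cite{figs} & Here\\
\midrule
Encode trees by normalized decision stumps & Not needed\\
Compute the population fit and split the error around it & Not needed\\
Show that the approximation error is conditionally centered & Not needed\\
Derive leave-one-out formulas from Meyer's theorem on pseudo-inverses \cite{meyer} & One row of a projection\\
Bound two traces of reweighted hat matrices & $\bH\bH^T=\bH$ and $\operatorname{Tr}\bH=\operatorname{rank}\bH$\\
Change measure and prove a variance lemma for cells & Distance to the center of a cube\\
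\bottomrule
\end{tabular}
\caption{The two proofs compared. Grid trees, exchangeability and Markov's inequality for the leverage are common to both.}
\label{tab:compare}
\end{table}

The tools we use are classical. Labeling a missing observation by its own prediction goes back to Yates \cite{yates} and underlies the leave-one-out lemma of Craven and Wahba \cite{cw}. Forster and Warmuth \cite{fw} combined leverage with exchangeability to obtain distribution-free risk bounds, and their method was developed in \cite{mvz,ykt}. An inequality of the same type as our Lemma~\ref{lem:main} can be extracted from identity (11) in \cite{mvz}. The risk bounds these papers obtain by that method concern shrunken or truncated predictors, and involve the size of the response in place of the noise level.

For ridge regression, Mourtada and Rosasco \cite{mr} give an elementary analysis by exchangeability. Closest in outline is Mahler \cite[Theorem 3]{mahler}, who bounds the bias and variance of a ridge fit on random trees at the observations and passes to a new point by a leave-one-out identity. Both analyses use a positive penalty. Our contribution is the short derivation of the theorem of \cite{figs}, which concerns arbitrary unpenalized minimizers.

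\section{Theoretical investigations}
\label{sec:theory}

\paragraph{The oracle bound holds without densities.}
Theorem~\ref{thm:main} is the generalization bound of \cite{figs}, with the constants
\[
8\bigl(d_k\beta_k^2\|\pi_k\|_\infty\bigr)^{d_k/(d_k+2)}
\quad\text{replaced by}\quad
8\bigl(d_k\beta_k^2\bigr)^{d_k/(d_k+2)}.
\]
Here $\beta_k$ bounds the gradient of component $k$, and $\pi_k$ is the density of block $k$. A density on the unit cube has $\|\pi_k\|_\infty\ge1$, so the original bound follows. We assume that the noise level and at least one $\beta_k$ are positive. This is implicit in the choice of mesh in \cite{figs}, and the statement is false without it (Remark~\ref{rem:degenerate}).

\paragraph{Disentanglement follows from one covariance.}
Tan et al.\ also show that, in the large-sample limit, no FIGS tree mixes feature blocks. For completeness we prove this as Theorem~\ref{thm:dis}. That proof is their comparison with a fresh root, written in covariance form. It is not used for Theorem~\ref{thm:main}.

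\section{Discussion}

\paragraph{Dependent blocks.}
The proof of Theorem~\ref{thm:main} uses independence of the blocks only to add variances in \eqref{eq:approx}. Without independence, Cauchy--Schwarz gives the same step with a factor $K$, so the rate in $n$ holds for every feature distribution.

\paragraph{Greedy trees.}
As in \cite{figs}, the trees are fixed before the data are drawn. Trees grown by FIGS depend on the responses, and the argument does not cover them.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\textbf{Supplement}\end{center}

\section{Theoretical results}

\subsection{Population FIGS keeps the blocks apart}

\paragraph{Generative model.}
The feature vector $\bx$ has law $\pi$ on $[0,1]^d$. Its coordinates are partitioned into blocks $I_1,\ldots,I_K$ of sizes $d_1,\ldots,d_K$, and the subvectors $\bx_{I_k}$ are mutually independent. The response is
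\begin{equation}\label{eq:model}
y=f(\bx)+\epsilon,\qquad f(\bx)=\sum_{k=1}^K f_k(\bx_{I_k}),\qquad \E\{\epsilon\mid\bx\}=0,
\end{equation}
with all terms square integrable.

\paragraph{The population algorithm.}
Start from the empty sum, and let $r$ be $y$ minus the current tree sum. A candidate consists of a node $\node$, either an existing leaf or the root of a new tree, and a half-space $s=\{x_j\le\tau\}$ that divides $\node$ into children $\node_L,\node_R$ of positive mass. Its score is
\[
\Delta(s,\node)=\pi(\node)\Var\{r\mid\node\}-\pi(\node_L)\Var\{r\mid\node_L\}-\pi(\node_R)\Var\{r\mid\node_R\}.
\]
Each step makes a split of largest score and adds the conditional mean of $r$ to the value on each child. As in the proof in \cite{figs}, only splits of positive score are considered.

\begin{theorem}[\textbf{Disentanglement}; Theorem 1 of \cite{figs}]\label{thm:dis}
Under \eqref{eq:model}, each tree grown by the population algorithm uses features from only one block.
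\end{theorem}

\begin{proof}
Suppose this holds before a given step, so that $r=\epsilon+\sum_k r_k(\bx_{I_k})$ for some functions $r_k$. Let $s$ use block $k$, and let $\node$ be a new root or a leaf of a tree on another block. Conditionally on $\node$, the blocks remain independent and block $k$ keeps its law. The law of total variance then gives
\[
\Delta(s,\node)=\pi(\node)\,\frac{\Cov\{r,\ind_s\mid\node\}^2}{\Var\{\ind_s\mid\node\}}
=\pi(\node)\,\frac{\Cov\{r_k,\ind_s\}^2}{\Var\{\ind_s\}}.
\]
The last fraction does not depend on $\node$. A new root has mass $1$ and an existing leaf has smaller mass. So a split of positive score that mixes blocks loses to the same split at a new root, and the claim follows by induction.
\end{proof}

\subsection{The generalization bound}

For trees $\cC=\{\tree_1,\ldots,\tree_K\}$, let $\cF(\cC)$ be the span of their leaf indicators, that is, the set of all tree sums with these structures. We say that $\cC$ \emph{completely disentangles} \eqref{eq:model} if the features used by $\tree_k$ are exactly $I_k$, for each $k$. The training set consists of $n$ independent draws $(\bx_i,y_i)$ from \eqref{eq:model}, and $\bx_0\sim\pi$ is an independent query point. An \emph{empirical risk minimizer} is a minimizer of $\sum_{i=1}^n(g(\bx_i)-y_i)^2$ over functions $g$ in the class. Write $d_{\max}=\max_k d_k$.

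\begin{theorem}[\textbf{Oracle generalization bound}; Theorem 2 of \cite{figs}, without densities]\label{thm:main}
In \eqref{eq:model}, let each $f_k$ be $C^1$ with $\|\nabla f_k\|_2\le\beta_k$, and let $\E\{\epsilon^2\mid\bx\}\le\sigma^2$, where $\sigma>0$ and $\max_k\beta_k>0$. For every $n$ there are a completely disentangling collection $\cC$ and an event $\cE$, with $\P\{\cE\}=O(n^{-2/(d_{\max}+2)})$, such that every empirical risk minimizer $\tilde f$ over $\cF(\cC)$ satisfies
\begin{equation}\label{eq:main}
\E\bigl\{(\tilde f(\bx_0)-f(\bx_0))^2\,\ind\{\cE^c\}\bigr\}
\le 8\sum_{k=1}^K\bigl(d_k\beta_k^2\bigr)^{\frac{d_k}{d_k+2}}\Bigl(\frac{\sigma^2}{n}\Bigr)^{\frac{2}{d_k+2}}.
\end{equation}
The event depends only on $\bx_0,\ldots,\bx_n$, and the implied constant only on $\sigma$ and the $d_k,\beta_k$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\begin{proof}
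Let $\tree_k$ cut $[0,1]^{I_k}$ into cubes of side $1/m_k$, for an integer $m_k\ge2$ chosen below. These trees completely disentangle \eqref{eq:model}, and $p:=\dim\cF(\cC)\le\sum_k m_k^{d_k}$.

On each cube, let $g_k$ be the value of $f_k$ at the center, so that $|f_k-g_k|\le\beta_k\sqrt{d_k}/(2m_k)$. Let $g\in\cF(\cC)$ be $\sum_k g_k$ plus the constant that gives $f-g$ mean zero. By independence of the blocks,
\begin{equation}\label{eq:approx}
\E\{(g(\bx_0)-f(\bx_0))^2\}=\sum_k\Var\{f_k-g_k\}\le\sum_k\frac{d_k\beta_k^2}{4m_k^2}.
\end{equation}
Apply Lemma~\ref{lem:main} below to $\cF(\cC)$, and put $\cE=\{h>1/2\}$, where $h$ is the leverage defined there. Outside $\cE$ we have $1\le4(1-h)^2$. The lemma and Markov's inequality give
\begin{equation}\label{eq:grid}
\E\bigl\{(\tilde f(\bx_0)-f(\bx_0))^2\,\ind\{\cE^c\}\bigr\}\le\sum_k\frac{d_k\beta_k^2}{m_k^2}+\frac{4\sigma^2p}{n},
\qquad \P\{\cE\}\le\frac{2p}{n}.
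\end{equation}

Now set
\[
t_k=\bigl(nd_k\beta_k^2/\sigma^2\bigr)^{1/(d_k+2)},\qquad m_k=\max\{2,\lfloor t_k\rfloor\},\qquad N=\sum_k t_k^{d_k},\qquad M=\sum_k2^{d_k}.
\]
The right side of \eqref{eq:main} equals $8\sigma^2N/n$. Since $p\le N+M$, we have $\P\{\cE\}=O(n^{-2/(d_{\max}+2)})$. Since $t_k\le m_k+1\le\frac32m_k$, the risk bound in \eqref{eq:grid} is
\[
\frac{\sigma^2}{n}\Bigl(\sum_k t_k^{d_k}\,\frac{t_k^2}{m_k^2}+4p\Bigr)\le\frac{\sigma^2}{n}\,(7N+4M).
\]
This proves \eqref{eq:main} whenever $N\ge4M$. As $N\to\infty$ with $n$, only finitely many $n$ remain. For these, let $\cE$ be the sure event, which affects only the constant in $O(\cdot)$.
\end{proof}

\subsection{A helper lemma on least squares}
\label{sec:helper}

Let $\cF$ be a fixed vector space of measurable functions, of dimension $p$. For a function $g$, write $\bg=(g(\bx_0),\ldots,g(\bx_n))$. Let $\bH$ be the orthogonal projection of $\R^{n+1}$ onto $W=\{\bg:g\in\cF\}$, and let $h=H_{00}\in[0,1]$ be the \emph{leverage} of the query point.

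\begin{lemma}[Error discounted by leverage]\label{lem:main}
Suppose $y=f(\bx)+\epsilon$ with $\E\{\epsilon\mid\bx\}=0$ and $\E\{\epsilon^2\mid\bx\}\le\sigma^2$. Then $\E\{h\}\le p/(n+1)$, and for every empirical risk minimizer $\tilde f$ over $\cF$ and every $g\in\cF$,
\[
\E\bigl\{(1-h)^2(\tilde f(\bx_0)-f(\bx_0))^2\bigr\}\le\E\{(g(\bx_0)-f(\bx_0))^2\}+\frac{\sigma^2p}{n+1}.
\]
\end{lemma}

\begin{proof}
Put $\delta=\tilde f(\bx_0)-f(\bx_0)$, $\bb=\bH\bff-\bff$, and
\[
\bz=(\tilde f(\bx_0),y_1,\ldots,y_n)=\bff+(\delta,\epsilon_1,\ldots,\epsilon_n).
\]
Among vectors in $W$, the vector $\tilde\bff$ minimizes the squared distance to $\bz$ over coordinates $1,\ldots,n$, and it agrees with $\bz$ in coordinate $0$. Hence $\tilde\bff=\bH\bz$. Coordinate $0$ of this equation reads
\[
(1-h)\,\delta=b_0+\sum_{i=1}^nH_{0i}\epsilon_i.
\]
Given $\bx_0,\ldots,\bx_n$, both $\bH$ and $\bb$ are fixed, and the $\epsilon_i$ are independent and centered. Also $\sum_{i=0}^nH_{0i}^2=h$, because $\bH\bH^T=\bH$. Therefore
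\[
\E\{(1-h)^2\delta^2\}\le\E\{b_0^2\}+\sigma^2\,\E\{h\}.
\]
Permuting the i.i.d.\ points $\bx_0,\ldots,\bx_n$ permutes the diagonal entries of $\bH$ and the entries of $\bb$. Since $\operatorname{Tr}\bH=\dim W\le p$, and $\bH\bff$ is the point of $W$ closest to $\bff$, it follows that
\[
\E\{h\}=\frac{\E\{\operatorname{Tr}\bH\}}{n+1}\le\frac{p}{n+1},\qquad
\E\{b_0^2\}=\frac{\E\|\bb\|_2^2}{n+1}\le\frac{\E\|\bg-\bff\|_2^2}{n+1}=\E\{(g(\bx_0)-f(\bx_0))^2\}.\qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. The last two remarks concern the boundary cases of its statement.

\begin{remark}[Small samples]
The bounds \eqref{eq:grid} hold for every $n$. If trees with one leaf are allowed (partial disentanglement, in the terms of \cite{figs}), then \eqref{eq:main} itself holds with $\cE=\{h>1/2\}$ for all $n\ge\sigma^2/\max_k(d_k\beta_k^2)$. Take $m_k=\max\{1,\lfloor t_k\rfloor\}\ge t_k/2$. Some $t_k$ is at least $1$, and trees with $t_k<1$ contribute only constants, so $p\le N$. Each of the two terms of the risk bound in \eqref{eq:grid} is then at most $4\sigma^2N/n$.
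\end{remark}

\begin{remark}[Degenerate parameters]\label{rem:degenerate}
Let $K=d=1$, let $\bx$ be uniform, and fix any finite tree. If $\sigma=0$ and $f(x)=x-1/2$, the right side of \eqref{eq:main} is zero. A step function differs from $f$ almost everywhere, so \eqref{eq:main} forces $\P\{\cE\}=1$.

Next let $f=0$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. Consider the minimizer that predicts the overall mean response on empty leaves. Given the features, $\tilde f(\bx_0)$ is Gaussian with variance at least $\sigma^2/n$. If \eqref{eq:main} holds with right side $R$, splitting according to whether $|\tilde f(\bx_0)|\le u$ gives
\[
\P\{\cE^c\}\le u\sqrt n/\sigma+R/u^2\qquad\text{for every }u>0.
\]
Thus $\P\{\cE\}=1$ if $\beta_1=0$, and $\P\{\cE\}\to1$ as $\beta_1\to0$ with $n$ fixed. The same holds for the original statement, since $\|\pi_1\|_\infty=1$ here. So both positivity assumptions are necessary, and no proof can make $\cE$ rare at sample sizes that are small relative to the model parameters.
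\end{remark}

\end{document}
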